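\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{stheo}[lemma]{Theorem}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tQ}{\widetilde{\mathcal Q}}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\law}{\xrightarrow{\ \mathcal D\ }}
\DeclareMathOperator{\Var}{Var}

\title{\bf A sum rule for stochastic symmetry-breaking\\
in the Gaussian Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Bovier, van Enter and Niederhauser showed that the low temperature metastate
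of the Hopfield model with two Gaussian patterns is the uniform distribution
on a circle of spin-flip pairs of pure states. We give a short, self-contained
proof, valid for any fixed number of standard Gaussian patterns. One
integration by parts shows that two replicas have nearly equal or nearly
opposite overlaps. This replaces the whole analysis of the free energy
fluctuations and of their limiting Gaussian process.

\section{Introduction: one pair out of a circle of states}

The purpose of this note is to give an elementary proof of the main result of
Bovier, van Enter and Niederhauser \cite{BEN} on the Hopfield model with two
Gaussian patterns. The law of the disorder in this model is rotation invariant,
and so there is a whole circle of pure states at low temperature. Their theorem
says that a large finite system nevertheless sees just two of these states,
related by a spin flip. The position of this pair is asymptotically uniform,
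and independent of any fixed finite part of the disorder.

The interest of the example comes from spin glasses, where the number of pure
states has long been disputed; compare \cite{FH} and \cite{MPV}. Newman and
Stein \cite{NS1,NS2} approached this question through metastates, a notion going
back to Aizenman and Wehr \cite{AW}. They singled out the scenario of chaotic
pairs, in which there are many pairs of states but each large volume selects
only one. The Gaussian Hopfield model realizes this scenario.

Mean-field metastates are usually computed from a central limit theorem for the
free energies of the competing states, see e.g.\ \cite{Ku,IK}. With a continuum
of states this takes considerable work. In \cite{BEN} the Gibbs measure is
first localized in a shrinking annulus, and the fluctuations of the free energy
are controlled uniformly there. These fluctuations are then shown to converge
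to a Gaussian process on the circle. Finally one proves that this process has a
unique extremal pair, and that the sets of near-extrema converge to it. The
extension to Potts spins by van Enter and Schaap \cite{ES} follows the same
route and uses the lemmata of \cite{BEN}. Some of these steps can be shortened
by quoting general results, such as the uniqueness of Gaussian maxima
\cite[Lemma 2.6]{KP}, but we know of no earlier proof that avoids them. The
proof below needs none of them.

Let us fix the notation. Let $M\ge1$ be the number of patterns and $\beta>0$
the inverse temperature. The disorder $\xi=(\xi_i)_{i\in\N}$ is a sequence of
independent standard Gaussian vectors $\xi_i=(\xi_i^1,\dots,\xi_i^M)$ in
$\R^M$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product
and norm. For $\sigma\in\{-1,1\}^N$ and a field $h\in\R^M$, the {\it overlap}
and the {\it Gibbs measure} are
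\begin{equation}
m=m_N(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,\qquad
\mu_N^h(\sigma)\propto
\exp\Big(\beta N\big(\tfrac12|m|^2+(h,m)\big)\Big).
\end{equation}
The {\it induced measure} $\Q_N^h$ is the law of $m$ under $\mu_N^h$. We omit
the superscript when $h=0$. We regard $\mu_N^h$ as a measure on $\{-1,1\}^\N$
by setting, say, $\sigma_i=1$ for $i>N$.

Spaces of probability measures carry the weak topology. For measures on $\R^M$
it is metrized by $\rho(\lambda,\lambda')=\sup_f|\lambda(f)-\lambda'(f)|$,
where $f$ runs over the $1$-Lipschitz functions with $|f|\le1$. If
$(\xi,\mu_N)$ converges in law to $(\xi,\mu)$, the conditional law of $\mu$
given $\xi$ is the {\it Aizenman--Wehr (AW) metastate}. The {\it induced}
AW-metastate is defined in the same way from $\Q_N$.

The limits will be expressed through the pairs
$\Delta_z=\frac12(\delta_z+\delta_{-z})$, $z\in\R^M$, and the product measures
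$\nu_z=\nu_z[\xi]$ on $\{-1,1\}^\N$ given, for finite $I\subset\N$, by
\begin{equation}\label{nu}
\nu_z(\sigma_I=s_I)=\prod_{i\in I}
\frac{e^{\beta s_i(\xi_i,z)}}{2\cosh\beta(\xi_i,z)} .
\end{equation}
With $g$ a standard Gaussian variable, let $r^*$ be the largest solution of
\begin{equation}
r=\psi(r),\qquad \psi(r)=\E\big[g\tanh(\beta rg)\big].
\end{equation}
We will see that $r^*>0$ exactly when $\beta>1$.

Like \cite{BEN}, we use the Hubbard--Stratonovich transformation. Sample
$\sigma$ from $\mu_N^h$ and put $z=m+h+W/\sqrt{\beta N}$, where $W$ is an
independent standard Gaussian vector. The terms $|m|^2$ cancel in the joint
density of $(\sigma,z)$, which is proportional to
$\exp\big(-\frac{\beta N}2|z-h|^2+\beta\sum_{i\le N}\sigma_i(\xi_i,z)\big)$.
Hence the law of $z$ is
\begin{equation}\label{HS}
\tQ_N^h(dz)\propto e^{-\beta N\Phi_N^h(z)}\,dz,\qquad
\Phi_N^h(z)=\frac12|z-h|^2-\frac1{\beta N}\sum_{i=1}^N\ln\cosh\beta(\xi_i,z),
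\end{equation}
and for $I\subset\{1,\dots,N\}$,
\begin{equation}\label{mix}
\mu_N^h(\sigma_I=s_I)=\int\nu_z(\sigma_I=s_I)\,\tQ_N^h(dz).
\end{equation}
The definition of $z$ also gives, for every $\xi$,
\begin{equation}\label{close}
\rho\big(\tQ_N^h,\Q_N^h*\delta_h\big)\le\sqrt{M/(\beta N)} .
\end{equation}

We now state the results, numbered as in \cite{BEN}. In all four, $M\ge1$ and
$\beta>0$ are fixed. The first two describe the states selected by a small
field.

\begin{theo}\label{T1}
For almost all $\xi$ and all unit vectors $u\in\R^M$,
\[
\lim_{b\downarrow0}\lim_{N\to\infty}\Q_N^{bu}=\delta_{r^*u}.
\]
\end{theo}

\begin{coro}\label{C2}
For almost all $\xi$ and all unit vectors $u\in\R^M$,
\[
\lim_{b\downarrow0}\lim_{N\to\infty}\mu_N^{bu}=\nu_{r^*u}[\xi].
\]
\end{coro}

The main theorem concerns $h=0$. Let $U$ be uniformly distributed on the unit
sphere of $\R^M$ and independent of everything else.

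\begin{theo}\label{T3}
As $N\to\infty$,
\begin{equation}\label{main}
\Q_N\law\Delta_{r^*U}=\tfrac12\delta_{r^*U}+\tfrac12\delta_{-r^*U}.
\end{equation}
The same holds conditionally on $\xi_1,\dots,\xi_n$, for every $n$ and all
values of these vectors. Moreover $(\xi,\Q_N)\law(\xi,\Delta_{r^*U})$, so the
induced AW-metastate is the law of $\Delta_{r^*U}$.
\end{theo}

\begin{coro}\label{C4}
{\rm(i)} Let $I\subset\N$ be finite, and let $g_i$, $i\in I$, be independent
centered Gaussian variables with standard deviation $r^*$. Then, jointly for
all $s_I$,
\[
\mu_N(\sigma_I=s_I)\law
\frac12\prod_{i\in I}\frac{e^{\beta s_ig_i}}{2\cosh\beta g_i}
+\frac12\prod_{i\in I}\frac{e^{-\beta s_ig_i}}{2\cosh\beta g_i}.
\]
{\rm(ii)} The AW-metastate is the law, for fixed $\xi$, of
$\frac12\nu_{r^*U}[\xi]+\frac12\nu_{-r^*U}[\xi]$.
\end{coro}

For $M=2$ write $U=(\cos\vartheta,\sin\vartheta)$. Only the pair $\pm U$
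matters, so $\vartheta$ may be taken uniform on $[0,\pi)$, and we obtain the
statements of \cite{BEN}. The extension to fixed $M$ is pointed out there in a
remark.

The idea of our proof is to show that only one pair carries weight, without
finding out which. Stretch all the $\xi_i$ by a factor $1+t$ in some direction
$u$. The derivative at $t=0$ of the Gibbs mean of $(u,m)^2$ is at least
$\beta N$ times its Gibbs variance. But the law of $\xi_1,\dots,\xi_N$ hardly
changes until $t$ is of order $N^{-1/2}$, so on average this derivative is only
$O(\sqrt N)$. The variance is therefore small, and the squares $(u,m)^2$
determine $m$ up to sign. Rotation invariance then leaves only one possible law
for the pair.

Bounding a thermal variance by recognizing it as a derivative is an old device.
It underlies stochastic stability \cite{AC} and the Ghirlanda--Guerra
identities \cite{GG}; see \cite{BaG} for identities of this type with Gaussian
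patterns. That a dilation of size $N^{-1/2}$ barely changes the law of $N$
independent variables with a smooth density is exploited in \cite{Ch}. The
rotation argument is that of \cite{BEN}; it is applied directly to the averaged
law of $m$, as here, in \cite{CCM}. Our treatment of the conditioning is a
simple case of the cavity method \cite{MPV}. What we add is the observation
that linear deformations of the patterns suffice to single out one pair.

Section 2 finds the radius $r^*$ by the standard Laplace argument and proves
Theorem \ref{T1} and Corollary \ref{C2}. Section 3 contains the sum rule and
the proofs of Theorem \ref{T3} and Corollary \ref{C4}. Besides basic facts on
weak convergence, these sections use only the strong law of large numbers and
Gaussian integration by parts. Section 4, which is not needed for the above,
gives two further consequences.

\medskip\noindent{\bf Remark:}
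The longer argument of \cite{BEN} yields information that is not part of these
theorems. It locates the selected pair at the extremum of an explicit random
function, with stretched exponential error bounds. We do not recover this.

\section{Concentration on a sphere}

In this section we show that $\tQ_N^h$ concentrates near the set $\mathcal M_h$
of global minimizers of $\Phi^h=\E\,\Phi_N^h$, a function that does not depend
on $N$. No rate of convergence will be needed.

\begin{lemma}\label{min}
We have $\mathcal M_0=\{z:|z|=r^*\}$. For $b>0$ and $|u|=1$ we have
$\mathcal M_{bu}=\{r_bu\}$, where $r_b\downarrow r^*$ as $b\downarrow0$.
\end{lemma}

\begin{lemma}\label{lap}
Almost surely, $\tQ_N^h(V)\to1$ for every $h$ and every open set
$V\supset\mathcal M_h$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{min}]
Let $b\ge0$. Since $(\xi_1,z)$ has the law of $|z|g$,
\begin{equation}\label{phi}
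\Phi^{bu}(z)=\phi(|z|)-b(u,z)+\tfrac12b^2,\qquad
\phi(r)=\tfrac12r^2-\tfrac1\beta\E\ln\cosh(\beta rg),
\end{equation}
and $\phi'(r)=r-\psi(r)$. On $[0,\infty)$ the function
$\psi(r)=\E[|g|\tanh(\beta r|g|)]$ is bounded and strictly concave, with
$\psi(0)=0$ and $\psi'(0)=\beta$. Thus $(\psi(r)+b)/r$ decreases strictly to
$0$ on $(0,\infty)$, starting from $+\infty$ if $b>0$ and from $\beta$ if
$b=0$. Let $r_b$ be the point where it equals $1$, with $r_0=0$ if
$\beta\le1$. Then $r_0=r^*$, and $\phi'-b$ is negative on $(0,r_b)$ and
positive on $(r_b,\infty)$. So $r_b$ is the only minimizer of $\phi(r)-br$ on
$[0,\infty)$. This identifies $\mathcal M_{bu}$, because $(u,z)\le|z|$ with
equality only if $z=|z|u$. Finally, as $b\downarrow0$, the numbers
$r_b\ge r^*$ decrease to a solution of $r=\psi(r)$, which must be $r^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lap}]
By the strong law of large numbers, almost surely
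$\Phi_N^0(z)\to\Phi^0(z)$ for all $z\in\mathbb Q^M$, and
$K=\sup_N\frac1N\sum_{i\le N}|\xi_i|$ is finite. Fix such a $\xi$. The last
term of $\Phi_N^h$ in \eqref{HS} is $K$-Lipschitz, vanishes at $0$, and does
not depend on $h$. So for every $h$, $\Phi_N^h\to\Phi^h$ uniformly on compact
sets, and $\Phi_N^h(z)\ge\frac12|z-h|^2-K|z|$.

Put $\Psi_N=\Phi_N^h-\min\Phi^h$. By the lower bound, $\Psi_N(z)\ge1+|z|$
outside a closed ball that does not depend on $N$. On the part of this ball
outside $V$, which is compact, $\Psi_N$ converges uniformly to a positive
continuous function. Hence there is $c>0$ such that $\Psi_N(z)\ge2c(1+|z|)$ on
$V^c$ for large $N$. Also $\Psi_N\le c$ for large $N$ on a small fixed ball $B$
around a point of $\mathcal M_h$. Therefore
\[
\tQ_N^h(V^c)\le
\frac{\int_{V^c}e^{-\beta N\Psi_N}\,dz}{\int_Be^{-\beta N\Psi_N}\,dz}
\le\frac{e^{-c\beta N}}{\operatorname{vol}(B)}\int e^{-2c\beta|z|}\,dz
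\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} and Corollary \ref{C2}]
By the two lemmata, almost surely $\tQ_N^{bu}\to\delta_{r_bu}$ for all $b>0$
and all $u$. Then $\Q_N^{bu}\to\delta_{(r_b-b)u}$ by \eqref{close}, and
$\mu_N^{bu}\to\nu_{r_bu}$ by \eqref{mix}, since \eqref{nu} is bounded and
continuous in $z$. Now let $b\downarrow0$.
\end{proof}

\section{Uniqueness of the pair}

From now on $h=0$. We know that the overlap lies near a sphere, and have to
show that it lies near two opposite points. Let $m$ and $m'$ be the overlaps of
two independent samples from $\mu_N$, with the same disorder. Write
$\av{\cdot}$ for the average over these samples, and
$\Var X=\av{X^2}-\av X^2$. The distance up to sign is
\[
d(x,y)=\min\big(|x-y|,|x+y|\big).
\]

\begin{prop}\label{pair}
For all $N,M\ge1$ and $\beta>0$,
\[
\E\av{d(m,m')^4}\le\frac{10M^2}{\beta\sqrt N}.
\]
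\end{prop}

This comes from an exact sum rule. Let $S$ be the $M\times M$ matrix with
entries $S_{kl}=\frac1N\sum_{i\le N}\xi_i^k\xi_i^l$.

\begin{lemma}\label{sum}
For all $k,l\in\{1,\dots,M\}$,
\begin{equation}\label{rule}
\beta\,\E\Var(m^km^l)+\frac{1+\delta_{kl}}N\,\E\av{(m^k)^2}
=\E\big[(S_{kl}-\delta_{kl})\av{m^km^l}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $X=m^km^l$ and $D=\sum_{i\le N}\xi_i^k\,\partial/\partial\xi_i^l$. For
fixed $\sigma$ we have $Dm^j=\delta_{jl}m^k$. Hence $D(\frac12|m|^2)=X$ and
$DX=(1+\delta_{kl})(m^k)^2$. Differentiating the Gibbs average gives
\begin{equation}\label{der}
D\av X=\beta N\Var X+(1+\delta_{kl})\av{(m^k)^2}.
\end{equation}
The function $F=\av X$ of $\xi_1,\dots,\xi_N$ is smooth, and $F$ and its
gradient grow at most polynomially. Gaussian integration by parts in $\xi_i^l$
gives
$\E[\xi_i^l\xi_i^kF]=\delta_{kl}\E F+\E[\xi_i^k\,\partial F/\partial\xi_i^l]$.
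Summing over $i$, we get $\E[DF]=N\,\E[(S_{kl}-\delta_{kl})F]$. Insert
\eqref{der} and divide by $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pair}]
For $x,y\in\R^M$,
\begin{align*}
d(x,y)^4&\le|x-y|^2|x+y|^2=(|x|^2+|y|^2)^2-4(x,y)^2\\
&\le2\big(|x|^4+|y|^4-2(x,y)^2\big)=2\sum_{k,l}(x^kx^l-y^ky^l)^2 .
\end{align*}
Take $x=m$, $y=m'$ and average. Since the second term in \eqref{rule} is
nonnegative,
\begin{equation}\label{key}
\E\av{d(m,m')^4}\le4\sum_{k,l}\E\Var(m^km^l)
\le\frac4\beta\sum_{k,l}\E\big[(S_{kl}-\delta_{kl})\av{m^km^l}\big].
\end{equation}
By the Cauchy--Schwarz inequality $(m^k)^2\le S_{kk}$, so
$\E[\av{m^km^l}^2]\le\E[S_{kk}S_{ll}]\le3$. Also
$\E[(S_{kl}-\delta_{kl})^2]\le2/N$. Each of the $M^2$ terms of the last sum is
therefore at most $\sqrt{6/N}$, and $4\sqrt6<10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
{\it Convergence in law.} We consider $(\xi,m)$ under the averaged measure
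$\E\av{\cdot}$. By spin-flip symmetry, $\Q_N=\int\Delta_y\,\Q_N(dy)$. Since
$\rho(\Delta_x,\Delta_y)\le d(x,y)$, Proposition \ref{pair} gives
\begin{equation}\label{near}
\E\av{\rho(\Q_N,\Delta_m)}\le\E\av{d(m,m')}\longrightarrow0 .
\end{equation}
Let $O$ be an orthogonal matrix. Replacing every $\xi_i$ by $O\xi_i$ changes
neither $\mu_N$ nor the law of $\xi$, and turns $m$ into $Om$. So the averaged
law of $m$ is invariant under all such $O$, which means that $m$ has the law of
$|m|U$. By Lemmata \ref{min} and \ref{lap} and by \eqref{close}, $|m|\to r^*$
in probability. Thus $m\law r^*U$, and so $\Delta_m\law\Delta_{r^*U}$. Together
with \eqref{near}, this proves \eqref{main}. By \eqref{close}, $\tQ_N$ has the
same limit in law.

\smallskip
{\it Conditioning.} Fix $n$ and the values of $\xi_1,\dots,\xi_n$. The density
\eqref{HS} is a product of the factors $e^{-\beta|z|^2/2}\cosh\beta(\xi_i,z)$,
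one for each site $i\le N$. Let $w(z)$ be the product of the first $n$ factors.
For $N>n$ we then have
\[
\tQ_N=T\tQ'_{N-n},\qquad\text{where}\quad
(T\lambda)(dz)=\frac{w(z)\,\lambda(dz)}{\lambda(w)}
\]
and $\tQ'_{N-n}$ is the copy of $\tQ_{N-n}$ built from
$\xi_{n+1},\dots,\xi_N$. The function $w$ is bounded, continuous and positive,
so $T$ is weakly continuous. It is also even, so $T\Delta_x=\Delta_x$ for all
$x$. The conditioning does not affect the law of $\tQ'_{N-n}$, and hence
$\tQ_N\law T\Delta_{r^*U}=\Delta_{r^*U}$ conditionally. By \eqref{close} the
same is true of $\Q_N$.

Integrating over $\xi_1,\dots,\xi_n$ and using bounded convergence, we get
\[
(\xi_1,\dots,\xi_n,\Q_N)\law(\xi_1,\dots,\xi_n,\Delta_{r^*U})
\]
for every $n$. This is the convergence of $(\xi,\Q_N)$ in the product topology.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
By Theorem \ref{T3} and \eqref{close}, $(\xi,\tQ_N)\law(\xi,\Delta_{r^*U})$.
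The expression \eqref{nu} is bounded and jointly continuous in $(\xi,z)$, so
the right side of \eqref{mix} is a continuous function of $(\xi,\tQ_N)$.
Applying this to finitely many cylinder sets at a time, we obtain
\[
(\xi,\mu_N)\law
\big(\xi,\tfrac12\nu_{r^*U}[\xi]+\tfrac12\nu_{-r^*U}[\xi]\big).
\]
This is (ii). Part (i) follows because, given $U$, the variables
$(\xi_i,r^*U)$ are independent centered Gaussians with standard deviation
$r^*$.
\end{proof}

\section{Empirical metastates, growing number of patterns}

We end with two by-products. First, the conditional form of Theorem \ref{T3}
gives the convergence of the empirical metastate along sparse sequences of
volumes. This is Theorem 4.1 of \cite{BEN}, an instance of a general principle
of Newman and Stein \cite{NS1}.

\begin{stheo}
For fixed $M$ and $\beta$ there is a deterministic sequence $N_k\uparrow\infty$
such that, almost surely, $\frac1k\sum_{\ell\le k}\delta_{\Q_{N_\ell}}$
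converges to the law of $\Delta_{r^*U}$.
\end{stheo}

\begin{proof}
Let $(F_j)_{j\ge1}$ be a convergence determining sequence of bounded continuous
functions on the Polish space of probability measures on $\R^M$. Put
$Y_{j,N}=F_j(\Q_N)-\E F_j(\Delta_{r^*U})$, and let $\F_n$ be generated by
$\xi_1,\dots,\xi_n$. By Theorem \ref{T3}, $\E[Y_{j,N}|\F_n]\to0$ in $L^1$ for
fixed $j$ and $n$. Starting from $N_0=0$, we can thus choose $N_k>N_{k-1}$ so
that $A_{j,k}=\E[Y_{j,N_k}|\F_{N_{k-1}}]$ satisfies $\E|A_{j,k}|\le2^{-k}$ for
$j\le k$. For each $j$, $A_{j,k}\to0$ almost surely, and the variables
$Y_{j,N_k}-A_{j,k}$ are bounded martingale differences. The strong law for
martingales gives $\frac1k\sum_{\ell\le k}Y_{j,N_\ell}\to0$ almost surely.
\end{proof}

Second, the case where $M$ grows with $N$ is raised in \cite{BEN}. The sum rule
shows that the overlap still concentrates on one pair as long as $M=o(N)$. We
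make no claim about the metastate in this regime.

\begin{prop}
There is a universal constant $C$ such that, for $1\le M\le N$ and $\beta>0$,
\[
\E\av{d(m,m')^4}\le\frac C\beta\sqrt{\frac MN}.
\]
In particular $\E\av{\rho(\Q_N,\Delta_m)}\to0$ if $\beta$ is fixed and
$M/N\to0$.
\end{prop}

\begin{proof}
Let $\|\cdot\|$ be the operator norm. For unit vectors $u$ we have
$(u,m)^2\le(u,Su)$, so $|m|^2\le\|S\|$. With $\eta=\|S^{1/2}-\mathbf 1\|$, the
last sum in \eqref{key} is therefore
\[
\E\av{(m,(S-\mathbf 1)m)}\le\E\big[\|S-\mathbf 1\|\,\|S\|\big]
\le\E\big[\eta(2+\eta)(1+\eta)^2\big].
\]
By \cite[Theorem II.13]{DS}, for $M\le N$ and $t>0$, all singular values of an
$N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$ with
probability at least $1-2e^{-t^2/2}$. Integrating this tail gives
$\E\eta^p\le C_p(M/N)^{p/2}$ for $p=1,\dots,4$, which proves the bound. The
last assertion follows from the inequality in \eqref{near}.
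\end{proof}

\end{document}
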